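\documentclass{article}

\usepackage{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CCV}{\mathrm{CCV}_{[1:T]}}
\newcommand{\Regret}{\mathrm{Regret}_{[1:T]}}
\newcommand{\Area}{\mathsf{Area}}
\newcommand{\Perim}{\mathsf{Perimeter}}

\title{An Ellipse Packing Proof of the $O(T^{1/3})$ Cumulative Constraint Violation Bound in Constrained Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In constrained online convex optimization, a learner picks each action before seeing that round's convex loss and convex constraint, and is judged by its static regret and its cumulative constraint violation (CCV). \citet{bmv} proved that in two dimensions the algorithm of \citet{vaze}, whose regret is $O(\sqrt T)$, has CCV at most $(\frac32\sqrt2\pi)^{2/3}GDT^{1/3}\approx3.54\,GDT^{1/3}$. Here $G$ is the Lipschitz constant and $D$ is the diameter of the action set. Their proof balances the loss of perimeter of the feasible sets against their loss of area. This note gives a shorter proof that estimates neither quantity: each violation defines an ellipse, and these ellipses are disjoint and lie in a square of side $2D$. The constant improves to $(16/\pi)^{2/3}<3$.
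\end{abstract}

\section{Introduction}

Constrained online convex optimization (COCO) is played over $T$ rounds. In round $t$, the learner selects $x_t\in\cX\subset\bbR^d$, and is then shown a convex loss $f_t$ and a convex constraint $g_t(x)\le0$. The actions that satisfy the first $t$ constraints form the nested sets
\[
S_0=\cX,\qquad S_t=\{x\in S_{t-1}:g_t(x)\le0\}.
\]
The learner wants to keep both the static regret and the cumulative constraint violation small:
\[
\Regret=\sum_{t=1}^Tf_t(x_t)-\min_{x\in S_T}\sum_{t=1}^Tf_t(x),
\qquad
\CCV=\sum_{t=1}^T\max(g_t(x_t),0).
\]

\subsection{Prior Work}

\textbf{(A) Arbitrary dimension:} \citet{sinha} obtained $O(\sqrt T)$ regret with $O(\sqrt T\log T)$ CCV. \citet{vaze} proposed following each gradient step with projections onto the nested sets (Algorithm~\ref{alg} below), and proved $O(\sqrt T)$ regret and an instance dependent CCV bound. Using the theory of self-contracted curves, \citet{sarkar} showed that this projection approach has $O(\sqrt T)$ CCV in every fixed dimension. \citet{chasing} reached the same rates, with polynomial dependence on $d$, by an algorithm based on nested convex body chasing.

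\textbf{(B) Two dimensions:} \citet{bmv} proved that Algorithm~\ref{alg} has $O(T^{1/3})$ CCV when $d=2$. They cut $S_{t-1}$ along a supporting line of $S_t$, and estimate both the lost area and the lost perimeter in terms of the resulting chord. They then solve for the worst chord length and add up the losses. This uses the monotonicity of perimeter, obtained from Cauchy's formula, and bounds on the perimeter and area of a convex set of given diameter. We know of no other proof of the $T^{1/3}$ bound. Later, \citet{lower} gave a lower bound of $\Omega(T^{(d-1)/(2d)})$, which is $\Omega(T^{1/4})$ in the plane, for the version of the algorithm that projects once per round. Table~\ref{tab} lists the upper bounds.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Reference & Dimension & CCV & Method\\
\midrule
\citet{sinha} & any & $O(\sqrt T\log T)$ & surrogate losses\\
\citet{sarkar} & any fixed & $O(\sqrt T)$ & self-contracted curves\\
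\citet{chasing} & any fixed & $O(\sqrt T)$ & convex body chasing\\
\citet{bmv} & $2$ & $3.55\,GDT^{1/3}$ & perimeter against area\\
\textbf{This note} & $2$ & $3\,GDT^{1/3}$ & ellipses in a square\\
\bottomrule
\end{tabular}
\caption{Upper bounds on the CCV that hold together with $O(\sqrt T)$ regret. Constants are rounded up.}
\label{tab}
\end{table}

\textbf{(C) Related geometric ideas:} Stepping a fixed distance outside a convex set to gain curvature is a classical device in polytope approximation \citep{dudley,bronshtein}. Counting the volume gained or lost at each step is standard for adaptive approximation schemes \citep{kamenev}. In online learning, \citet{liu} use the volume of a convex set enlarged by a ball as a potential. The packing below is in the same tradition.

\subsection{Main Question and Contribution}

Does the $T^{1/3}$ bound require two competing geometric quantities? This note shows that one comparison of areas is enough. Draw a disc of diameter $D$ around every action. If $x_t$ is at distance $r$ from $S_t$, then its disc has a cap of height $r$ that no later disc enters, and this cap contains an ellipse of area $\frac\pi4\sqrt D\,r^{3/2}$. All the discs fit in a square of side $2D$, so the sum of the numbers $r^{3/2}$ is bounded.

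The reduction to projection distances, the idea of summing their $3/2$ powers, and the closing use of H\"older's inequality are as in \citet{bmv}. The contribution is the proof of Lemma~\ref{lem:packing}, which replaces their three lemmas and all the facts about perimeter. It needs only the basic property of the Euclidean projection and the area of an ellipse.

\section{COCO Problem}

The assumptions are those of \citet{bmv}.

\begin{assumption}[Convexity]\label{as:convex}
The set $\cX$ is closed and convex, with finite Euclidean diameter $D$. All the functions $f_t,g_t:\cX\to\bbR$ are convex.
\end{assumption}

\begin{assumption}[Lipschitzness]
Every $f_t$ and every $g_t$ is $G$-Lipschitz in the Euclidean norm.
\end{assumption}

\begin{assumption}[Feasibility]\label{as:feasible}
The set $S_T$ is nonempty.
\end{assumption}

Each $S_t$ is therefore nonempty, closed and convex, and the Euclidean projection $\PP_{S_t}$ onto it is well defined. Put $p_t=\PP_{S_t}(x_t)-x_t$. Since $g_t$ is $G$-Lipschitz and is nonpositive at $\PP_{S_t}(x_t)$, we have $g_t(x_t)\le G\|p_t\|$. Hence
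\begin{equation}\label{eq:ccv}
\CCV\le G\sum_{t=1}^T\|p_t\|.
\end{equation}

\section{Algorithm for Solving COCO}

The algorithm under study is \citep[Algorithm 2]{vaze}.

\begin{algorithm}[H]
\caption{Gradient descent with projections onto the nested sets}
\label{alg}
\begin{algorithmic}[1]
\State Choose any $x_1\in\cX$, and let $\eta_t=D/(G\sqrt t)$.
\For{$t=1,\dots,T$}
\State Play $x_t$, receive $f_t$ and $g_t$, and form $S_t$.
\State $y_{t+1}=\PP_{S_{t-1}}\bigl(x_t-\eta_t\nabla f_t(x_t)\bigr)$
\State $x_{t+1}=\PP_{S_t}(y_{t+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

Its regret is $O(\sqrt T)$ by \citep[Lemma 7]{vaze}, a fact not needed below. For $s>t$, it plays $x_s\in S_{s-1}\subseteq S_t$. The optimality condition for the projection of $x_t$ onto the convex set $S_t$ therefore gives
\begin{equation}\label{eq:later}
\bigl\langle p_t,\;x_s-\PP_{S_t}(x_t)\bigr\rangle\ge0\qquad\text{for all }s>t.
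\end{equation}

\subsection{Bounding $\CCV$ for $d=2$}

The following statement contains the main theorem of \citet{bmv}, because $16/\pi<5.1<6.6<\frac32\sqrt2\pi$.

\begin{theorem}\label{thm:main}
Let $d=2$. Under Assumptions~\ref{as:convex}--\ref{as:feasible}, for every $T\ge1$, Algorithm~\ref{alg} satisfies
\[
\CCV\le\Bigl(\frac{16}{\pi}\Bigr)^{2/3}GDT^{1/3}\le3\,GDT^{1/3}.
\]
\end{theorem}

The proof rests on one lemma, illustrated in Fig.~\ref{fig}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=3.8,>=stealth,every node/.style={font=\footnotesize}]
\filldraw[fill=blue!15] (1.08,0) ellipse [x radius=0.28,y radius=0.42];
\filldraw[fill=green!30] (0.15,0) ellipse [x radius=0.15,y radius=0.274];
\draw[thick] (0.5,0) circle [radius=0.5];
\draw[thick,gray] (0.92,0.25) circle [radius=0.5];
\draw[dashed,red] (0.3,0.8) -- (0.3,-0.6) node[below] {$u=r$};
\draw[dashed] (0.8,0.8) -- (0.8,-0.6) node[below] {$u=\frac12+r$};
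\draw[->,thick] (0.5,0) -- (0.8,0) node[midway,above] {$p_t$};
\fill (0.5,0) circle [radius=0.011] node[below left] {$x_t$};
\fill (0.92,0.25) circle [radius=0.011] node[right] {$x_s$};
\node at (0.15,0) {$E_t$};
\node at (1.08,0) {$S_t$};
\node at (0.05,0.42) {$B_t$};
\node at (1.37,0.64) {$B_s$};
\end{tikzpicture}
\caption{The construction with $D=1$ and $r=\|p_t\|$. The line $u=r$ separates the ellipse $E_t\subseteq B_t$ from every later disc $B_s$.}
\label{fig}
\end{figure}

\begin{lemma}[Ellipse packing]\label{lem:packing}
If $d=2$, then $\displaystyle\sum_{t=1}^T\|p_t\|^{3/2}\le\frac{16}{\pi}D^{3/2}$.
\end{lemma}

\begin{proof}
The case $D=0$ is trivial, so rescale the plane to make $D=1$. Let $B_t$ be the open disc of radius $\frac12$ centered at $x_t$. Since $\cX$ lies in a square of side $1$, all these discs lie in one square of side $2$.

Fix a round $t$ with $r=\|p_t\|>0$, and note that $r\le D=1$. Choose Cartesian coordinates $(u,v)$ in which $x_t=(\frac12,0)$ and $\PP_{S_t}(x_t)=(\frac12+r,0)$. Define
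\[
E_t=\Bigl\{\frac{u^2}{r}+v^2<u\Bigr\}\;\subseteq\;\bigl\{u^2+v^2<u\bigr\}=B_t .
\]
The inequality defining $E_t$ can be written as $\frac1r(u-\frac r2)^2+v^2<\frac r4$. So $E_t$ is an ellipse with semi-axes $r/2$ and $\sqrt r/2$, and it lies in $\{u<r\}$. By \eqref{eq:later}, every later action $x_s$ lies in $\{u\ge\frac12+r\}$, so its disc $B_s$ lies in $\{u>r\}$. Thus $E_t$ misses every later disc, and hence every later ellipse.

The ellipses are therefore pairwise disjoint subsets of a square of area $4$, which gives $\sum_t\frac\pi4\|p_t\|^{3/2}\le4$.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:main}}

\begin{proof}
By \eqref{eq:ccv}, H\"older's inequality and Lemma~\ref{lem:packing},
\[
\CCV\le G\sum_{t=1}^T\|p_t\|
\le G\,T^{1/3}\Bigl(\sum_{t=1}^T\|p_t\|^{3/2}\Bigr)^{2/3}
\le\Bigl(\frac{16}{\pi}\Bigr)^{2/3}GDT^{1/3}.
\]
The constant is less than $3$ since $16/\pi<5.1<3^{3/2}$.
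\end{proof}

\begin{rem}
Steiner's formula, which the proof does not use, explains the relation to \citet{bmv}. The ellipse $E_t$ lies in the $D/2$-neighborhood of $S_{t-1}$ and outside that of $S_t$. The latter has area $\Area(S_t)+\frac D2\Perim(S_t)+\frac\pi4D^2$, which weights area and perimeter in the same ratio as their proof does. Estimating the two terms separately brings in the chord length, which must then be optimized away. The ellipse depends only on $x_t$, $p_t$ and $D$, so no chord appears.
\end{rem}

\section{Conclusions}

The planar $O(T^{1/3})$ bound follows from packing ellipses in a square. The argument applies to any learner that plays $x_t\in S_{t-1}$, including the version of Algorithm~\ref{alg} that projects once per round. It also works in higher dimensions (Appendix~\ref{app}). There it gives $2\sqrt2\,GD\sqrt T$ for $d=3$, while for $d\ge4$ its rate is worse than the $O(\sqrt T)$ of \citet{sarkar}. This note does not close the planar gap between $T^{1/3}$ and the lower bound $T^{1/4}$ of \citet{lower}.

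\appendix
\section{The Same Packing in Dimension $d$}\label{app}

This extension is not needed for Theorem~\ref{thm:main}. To keep the constant bounded as $d$ grows, it replaces the enclosing square by the isodiametric inequality: a measurable subset of $\bbR^d$ of diameter at most $2$ has volume at most that of the ball of radius $1$ \citep[Section 2.2]{evans}.

\begin{proposition}
Let $d\ge2$. Under Assumptions~\ref{as:convex}--\ref{as:feasible}, Algorithm~\ref{alg} satisfies
\[
\CCV\le4^{d/(d+1)}\,GD\,T^{(d-1)/(d+1)}.
\]
\end{proposition}

\begin{proof}
Take $D=1$, and define $B_t$ and $E_t$ as in Lemma~\ref{lem:packing}, with $v\in\bbR^{d-1}$ and $\|v\|^2$ in place of $v^2$. The sets $E_t\subseteq B_t$ are pairwise disjoint for the same reason as before. The ellipsoid $E_t$ has one semi-axis $r/2$ and $d-1$ semi-axes $\sqrt r/2$, so its volume is $2^{-d}\|p_t\|^{(d+1)/2}$ times that of the ball of radius $1$. The union of the $B_t$ has diameter at most $2$, and hence $\sum_t\|p_t\|^{(d+1)/2}\le2^d$. The claim follows from \eqref{eq:ccv} and H\"older's inequality with exponents $\frac{d+1}2$ and $\frac{d+1}{d-1}$.
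\end{proof}

\end{document}
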